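# A PRIORI ESTIMATES FOR TWO-MODE SUM-UP-ROUNDING OF PIECEWISE MONOTONE CONTROLS ON MOST EQUIDISTANT GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-Up-Rounding turns a relaxed control of a semilinear evolution equation into a binary one. Manns and Kirches proved convergence of the states for merely integrable data, at the price of losing a priori estimates. We ask how many grids can actually be slow. For two modes and a piecewise monotone relaxed control, we show that the control deviations on different equidistant grids are almost orthogonal. For square integrable data in a Hilbert space, the root mean square of the state error over the grids with $K\le N<2K$ cells is then $O(K^{-1/2}\log^6K)$. Hölder continuity of order $\theta\le1/2$ along the semigroup raises the order to $1/2+\theta$, whereas the worst-case order is $\theta$. The estimates extend to Banach spaces of nontrivial Fourier type. The powers of $K$ are optimal, and piecewise monotonicity cannot be replaced by $C^\infty$-smoothness.

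**Mathematics Subject Classification.** 49M20, 49M25, 90C11, 11P21, 46B20.

## 1. Introduction

A standard approach to mixed-integer optimal control solves the partial outer convexification of the problem and rounds the relaxed control on a time grid. We study the error of the rounding step when the discrete control takes two values $v_1,v_2$.

Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a real Banach space $X$, and scale the time horizon to $[0,1]$. For a fixed continuous-valued control $u$, write $f_i(t,\xi):=f(t,\xi,u(t),v_i)$. We assume that $f_i$ is strongly measurable in $t$, Lipschitz continuous in $\xi$ with constant $L_f$, and that $f_i(\cdot,0)\in L^1((0,1),X)$. Given a measurable relaxed control $\alpha:[0,1]\to[0,1]$, let $x$ and $y_N$ be the mild solutions of

$$\dot x=Ax+\alpha f_1(t,x)+(1-\alpha)f_2(t,x),\qquad x(0)=x_0,\tag{1.1}$$

$$\dot y_N=Ay_N+\beta_Nf_1(t,y_N)+(1-\beta_N)f_2(t,y_N),\qquad y_N(0)=x_0.\tag{1.2}$$

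**Definition 1.1** (Sum-Up-Rounding, [17]). For $k=0,\dots,N-1$, set $\beta_N:=1$ on $[k/N,(k+1)/N)$ if

$$\int_0^{(k+1)/N}\alpha-\int_0^{k/N}\beta_N\ge\frac1{2N},$$

and set $\beta_N:=0$ there otherwise.

This is the usual algorithm for two modes, with ties resolved in favor of the first. We write

$$\phi_N:=\alpha-\beta_N,\qquad\Phi_N(t):=\int_0^t\phi_N,\qquad d_N:=\|x-y_N\|_{C([0,1],X)}.$$

The data enter the error through

$$g(t):=f_1(t,x(t))-f_2(t,x(t)).$$

Under differentiability assumptions, the bound $|\Phi_N|\le1/N$ and an integration by parts give $d_N=O(1/N)$. This is due to Sager, Bock and Diehl [17] for ODEs and to Hante and Sager [5] for semilinear equations. Manns and Kirches [15] proved that $g\in L^1$ suffices for $d_N\to0$, and pointed out that their argument yields no a priori estimate. Kirches, Manns and Ulbrich [13] extended the compactness approach and obtained rates for the controls in weaker topologies.

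These results treat one grid at a time, and little more can be said from that viewpoint. If $s\mapsto T(t-s)g(s)$ is $\theta$-Hölder uniformly in $t$, mollification at scale $1/N$ gives $d_N=O(N^{-\theta})$. Data that oscillate in resonance with $\phi_N$ attain this bound. But the data are fixed before the grid is chosen, which suggests the following question.

*With how many grids can one problem be in resonance?*

### 1.1. Contribution

Suppose that $\alpha$ has $\kappa$ monotone pieces. We prove the Bessel-type inequality

$$\sum_{K\le N<2K}\Big|\int_0^1G\phi_N\Big|^2\le C\kappa\,(\log K)^8\,\|G\|_{L^2(0,1)}^2\qquad(K\ge2)\tag{1.3}$$

with an absolute constant $C$. A vector-valued refinement gives an a priori estimate for $d_N$, averaged over $N$, without any differentiability assumption (Theorem 2.3). In Hilbert spaces, the unmodified algorithm gains half an order on most grids. In the Weierstraß example of [15], it converges at first order up to logarithms along a set of grid sizes of density one. Along an explicit exceptional sequence, its order is at most $\log_2(3/2)\approx0.585$.

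Several ideas have precedents.

- Averaging over the number of nodes gains half an order in quadrature. This goes back to Bakhvalov, see [14]. Averaging over dilations plays a similar role in lattice point problems [11].
- For $\alpha\equiv1/2$, the $\phi_N$ are dilates of a square wave, and such systems are classical [6]. For variable $\alpha$ this structure is lost.
- Two-mode Sum-Up-Rounding is first-order sigma-delta modulation. Güntürk [4] used exponential sums to improve its error estimate for bandlimited inputs and smooth reconstruction kernels.

To our knowledge, (1.3) is new for piecewise monotone $\alpha$, as are the state estimates. The main work is to count rational points near the graph of $\int_0^t\alpha$ and near its dual curve. The bounds of Huxley [9], Vaughan and Velani [18], and Huang [8] require curvature bounded above and below, which excludes both jumps and constant arcs of $\alpha$. We prove a substitute that requires only convexity.

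### 1.2. Structure of the remainder

Section 2 states the estimate and its consequences, and Section 3 contains the proof. Section 4 treats the example of [15] and examines the exponents and hypotheses. Section 5 concludes. Two appendices collect the standard results that we use.

## 2. Main statement and consequences

Throughout, $1<p\le2$ and $1/p+1/q=1$.

**Definition 2.1.** The control $\alpha$ has *$\kappa$ monotone pieces* if $[0,1]$ can be partitioned into $\kappa$ intervals of positive length on each of which $\alpha$ agrees a.e. with a monotone function.

This covers step functions and piecewise polynomials, and it permits arbitrary jumps and flat parts within a piece.

**Definition 2.2** ([10], Sect. 2.4). The space $X$ has *Fourier type $p$* if, for some $C_X$, the Fourier coefficients of every $F\in L^p((0,1),X_{\mathbb C})$ satisfy $(\sum_n\|\hat F(n)\|^q)^{1/q}\le C_X\|F\|_{L^p}$.

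Hilbert spaces have every Fourier type $p\le2$. An $L^r$-space with $1<r<\infty$ has every Fourier type $p\le\min\{r,r/(r-1)\}$.

For $0\le\theta\le1/p$ and $B>0$, we consider the following hypothesis on the data.

**(H$_\theta$)** If $\theta=0$, then $\|g\|_{L^p((0,1),X)}\le B$. If $\theta>0$, then

$$\|g(t)\|\le B,\qquad\|g(t)-T(t-s)g(s)\|\le B(t-s)^\theta\qquad(0\le s\le t\le1).$$

**Theorem 2.3.** *Consider the two-mode system (1.1), (1.2). Let $X$ have Fourier type $p$, let $\alpha$ have $\kappa$ monotone pieces, and let* (H$_\theta$) *hold for some $0\le\theta\le1/p$. Then, for every integer $K\ge2$,*

$$\Big(\frac1K\sum_{K\le N<2K}d_N^{\,q}\Big)^{1/q}\le CB\Big(\frac\kappa K\Big)^{1-1/p}K^{-\theta}(\log K)^6.\tag{2.1}$$

*The constant $C$ depends only on $p$, $C_X$, $L_f$ and $\sup_{t\le1}\|T(t)\|$.*

**Corollary 2.4.** *Under the assumptions of Theorem 2.3, the following hold.*

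1. *For every $\varepsilon>0$, at most $\kappa\,(CB\varepsilon^{-1}K^{-\theta}\log^6K)^q$ integers $N\in[K,2K)$ satisfy $d_N>\varepsilon$.*
2. *We have $d_N\le N^{-(\theta+1-1/p)}\log^7N$ for all $N$ outside a set of natural density zero.*

*Proof.* The first claim is Chebyshev's inequality. It shows that $O(K/\log^qK)$ integers in $[K,2K)$ violate the second. $\square$

So even for $\theta=0$, only polylogarithmically many grids with at most $K$ cells miss a fixed tolerance.

**Remark 2.5.** If the objective and the state constraints are Lipschitz continuous in the state, the objective error and the constraint violation obey (2.1) as well. The theorem also applies to several binary controls that enter affinely and are rounded separately. In that case $\nu_N$ in (3.11) is a sum of terms of the same form, and the hypotheses are imposed on each term.

## 3. Proof of Theorem 2.3

We fix $K$ and put $L:=\log(2K)$. Sums over $N$ run over $K\le N<2K$. The symbol $\lesssim$ hides constants with the dependence stated in Theorem 2.3, and a *dyadic* number is an integer power of two. We use

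$$e(s):=e^{2\pi is},\qquad\psi(s):=s-\lfloor s+\tfrac12\rfloor,\qquad\Delta_hF:=F(\cdot+h)-F.$$

We first prove a counting lemma. Its primal form shows that $\phi_N(t)$ is close to an exponential sum in $N$. Its dual form shows that the frequencies of this sum do not concentrate as $t$ varies. This yields almost orthogonality, from which we derive the state estimate.

### 3.1. Lattice points along a convex curve

For a lattice $\Gamma\subset\mathbb R^3$, let $Z(\Gamma)$ be the number of its points in $[-1,1]^3$. Let $\lambda_1(\Gamma)$ be the smallest maximum norm of a nonzero lattice vector. Taking differences of points shows that every axis-parallel box with sides $s_1,s_2,s_3$ contains at most

$$(1+s_1)(1+s_2)(1+s_3)\,Z(\Gamma)\tag{3.1}$$

points of $\Gamma$.

The next proof uses triangle areas in the tradition of Jarník [12], and the duality of points and lines as in [9].

**Lemma 3.1.** *Let $\tau,\delta\in(0,1]$ and $\mathcal L:=\log(2/(\tau\delta))$. Let $(t_j,b_j,a_j)_j$ be a finite sequence with $t_j,a_j\in[-1,2]$ and*

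$$t_{j+1}-t_j\ge\tau,\qquad a_{j+1}-a_j\ge\delta,\qquad E_{ij}:=b_j-b_i-a_i(t_j-t_i)\ge0$$

*for all $i,j$. Define the mutually dual lattices*

$$\Gamma_j:=\Big\{\Big(\tau n,\ k-nt_j,\ \frac{z-nb_j-a_j(k-nt_j)}\delta\Big):n,k,z\in\mathbb Z\Big\},$$

$$\Gamma_j^*:=\Big\{\Big(\frac{n+lt_j+mb_j}\tau,\ l+ma_j,\ \delta m\Big):n,l,m\in\mathbb Z\Big\}.$$

*Then $\sum_jZ(\Gamma_j)\lesssim\mathcal L^3/\tau$ and $\sum_jZ(\Gamma_j^*)\lesssim\mathcal L^3/\delta$.*

*Proof.* We first show that

$$\#\{j:\lambda_1(\Gamma_j)\le\lambda\}\lesssim\lambda\mathcal L^2/\tau\qquad(0<\lambda\le\tfrac12).\tag{3.2}$$

For each such $j$, choose a nonzero vector of norm at most $\lambda$, with parameters $(n,k,z)$. If $n=0$, then $k=z=0$, so we may assume $1\le n\le\lambda/\tau$. Fix a dyadic $D\in[1,\lambda/\tau]$ and consider the class of indices with $D\le n<2D$. With $s:=\lambda/D\ge\tau$, each index in the class yields a rational point

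$$\mathbf p_j:=(k/n,z/n)=(t_j+\xi_j,\ b_j+a_j\xi_j+\zeta_j),\qquad|\xi_j|\le s,\quad|\zeta_j|\le s\delta.$$

Retain the first index of the class and every $\lceil5s/\tau\rceil$-th one after it. The retained $t_j$ are $5s$-separated, so the retained points have distinct abscissae.

*A line contains $O(\mathcal L)$ retained points.* Subtracting an affine function from the data preserves $E_{ij}$ and the differences of the $a_j$. We may therefore take the line to be the horizontal axis. Points on it satisfy $|b_j|\le s(|a_j|+\delta)$. If $i<j$ are two such indices and $a_i\ge\delta$, then

$$5sa_i\le b_j-b_i\le s(a_j+3a_i),$$

so $a_j\ge2a_i$. Since $a_j-a_i\le3$, there are $O(\mathcal L)$ such indices. Those with $a_j\le-\delta$ are treated symmetrically using $E_{ji}\ge0$, and at most two indices have $|a_j|<\delta$.

We can thus split the retained points into consecutive blocks of size $O(\mathcal L)$ such that every block, except possibly the last, contains three noncollinear points. Their triangle has area at least $1/(16D^3)$. Let $\Delta t\ge s$ and $\Delta a\ge\delta$ be the increments of $t_j$ and $a_j$ across such a block, and let $i$ be its first index. The abscissae in the block range over at most $3\Delta t$. Because $E_{ij}+E_{ji}=(t_j-t_i)(a_j-a_i)$, the vertical distance of $\mathbf p_j$ from the line $b_i+a_i(t-t_i)$ is

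$$|E_{ij}+(a_j-a_i)\xi_j+\zeta_j|\le3\,\Delta t\,\Delta a.$$

Comparing areas gives $1/D\lesssim(\Delta t)^{2/3}(\Delta a)^{1/3}$. The increments $\Delta t$ sum to at most $3$, as do the $\Delta a$. By Hölder's inequality there are $O(D)$ blocks. The class therefore has $\lesssim(s/\tau)\mathcal LD=\lambda\mathcal L/\tau$ elements, and summing over $D$ proves (3.2).

There are $O(\min\{1/\tau,1/\delta\})$ indices in total, and $\lambda_1(\Gamma_j)\ge\min\{\tau,1/2\}$. Summing (3.2) over dyadic $\lambda$ gives the first of the bounds

$$\sum_j\frac1{\lambda_1(\Gamma_j)}\lesssim\frac{\mathcal L^3}\tau,\qquad\sum_j\frac1{\lambda_1(\Gamma_j^*)}\lesssim\frac{\mathcal L^3}\delta.$$

For the second, apply the first to the Legendre data $(a_j,a_jt_j-b_j,t_j)$ with $\tau$ and $\delta$ interchanged. This replaces $E_{ij}$ by $E_{ji}$, and $\Gamma_j$ by $\Gamma_j^*$ up to the order and signs of the coordinates.

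Since $\det\Gamma_j=\tau/\delta$, Proposition A.1 gives

$$Z(\Gamma_j)\lesssim1+\frac1{\lambda_1(\Gamma_j)}+\frac\delta\tau\Big(1+\frac1{\lambda_1(\Gamma_j^*)}\Big).$$

Summation proves the first claim. The second follows by symmetry. $\square$

### 3.2. The control deviation as an exponential sum

Put $n_k:=N\int_0^{k/N}\beta_N$ and $s_k:=N\int_0^{k/N}\alpha$. Definition 1.1 increases $n_k$ by one exactly if $s_{k+1}+1/2\ge n_k+1$. As $0\le s_{k+1}-s_k\le1$, induction gives $n_k=\lfloor s_k+1/2\rfloor$. We obtain the familiar sawtooth formula (cf. [4])

$$N\Phi_N(k/N)=\psi\Big(N\int_0^{k/N}\alpha\Big),\tag{3.3}$$

and hence $|\Phi_N|\le1/N$. The next lemma moves the arguments of $\psi$ away from its jumps without changing any rounding decision. Put $\eta:=(2K)^{-7}/8$.

**Lemma 3.2.** *Let $J$ be a monotone piece of $\alpha$. There are a sign $\sigma$ and a convex, piecewise affine $P:[0,1]\to\mathbb R$, with slopes in $[-1,2]$ and affine pieces of length at least $(2K)^{-2}$, such that for all $K\le N<2K$ and $0\le k\le N$,*

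$$\operatorname{dist}\big(NP(k/N),\mathbb Z+\tfrac12\big)\ge\eta,\tag{3.4}$$

$$\big|N\Phi_N(k/N)-\sigma\psi(NP(k/N))\big|\le2/K\quad\text{if }k/N\in J.\tag{3.5}$$

*Proof.* Let $P_0(t):=\int_0^t\alpha+\varepsilon$. We take $0<\varepsilon<1/(2K^2)$ so small that $n_k$ is the unique integer nearest to $NP_0(k/N)$ for all the finitely many pairs $(N,k)$. If $\alpha$ is nondecreasing on $J$, put $\sigma:=1$ and $P_1:=P_0$ on $J$. Otherwise put $\sigma:=-1$ and $P_1(t):=t-P_0(t)$ on $J$. Extend $P_1$ to a convex function on $[0,1]$ with slopes in $[0,1]$.

Put $D:=(2K)^2$. Distinct points $r=k/N$ are at least $1/D$ apart. Let $b(r)$ be the smallest rational number $\ge P_1(r)$ with denominator at most $D$. Let $P_2$ be the lower convex envelope of the points $(r,b(r))$. Then

$$P_1(r)\le P_2(r)\le b(r)\le P_1(r)+1/D,$$

so the slopes of $P_2$ lie in $[-1,2]$.

Each $P_2(r)$ is a convex combination of two values $b(r_1),b(r_2)$, with weights of denominator at most $(2K)^3$. It is therefore rational with denominator at most $(2K)^7$. Let $n$ be the integer with $n-\frac12<NP_1(r)\le n+\frac12$. The number $(n+\frac12)/N$ competes in the definition of $b(r)$, and so

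$$n-\tfrac12+4\eta\le NP_2(r)\le n+\tfrac12.$$

The function $P:=P_2-\eta/K$ satisfies $|NP(r)-n|\le\frac12-\eta$ and $|NP(r)-NP_1(r)|\le1/K$. Together with (3.3), this proves both claims. $\square$

Fix such a $P$ and let $a$ be its right derivative. Let $\chi_0(s):=\max\{0,1-|s|\}$ and $\chi_1:=\chi_0'$. Their Fourier transforms are $\hat\chi_0(\xi)=(\sin(\pi\xi)/(\pi\xi))^2$ and $\hat\chi_1(\xi)=2\pi i\xi\hat\chi_0(\xi)$. Thus $\hat\chi_0$ is Lipschitz continuous, and

$$|\hat\chi_0(\xi)|\lesssim\frac1{1+|\xi|},\qquad|\hat\chi_1(\xi)|\lesssim\frac{\min\{1,|\xi|\}}{1+|\xi|}.\tag{3.6}$$

Put $M:=K/\eta$, and let $\psi_M(s)=\sum_{0<|m|\le M}\gamma_me(ms)$ be the Fourier partial sum of $\psi$ from Proposition B.1. From now on, sums over $(m,l)$ run over $0<|m|\le M$ and $|l|\le4M$. For $\chi\in\{\chi_0,\chi_1\}$ and $t\in[0,1)$, define

$$Y_{ml}(t):=mP(t)+lt,\qquad V_N^\chi(t):=\sum_{m,l}\gamma_m\,\hat\chi(Y_{ml}'(t))\,e(NY_{ml}(t)).$$

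By (3.6) we have $|V_N^\chi|\lesssim L^2$. The coefficients in this sum do not depend on $N$.

**Lemma 3.3.** *For $\chi\in\{\chi_0,\chi_1\}$,*

$$\sum_N\int_0^1\Big|\sum_{k=0}^N\psi(NP(k/N))\chi(Nt-k)-V_N^\chi(t)\Big|^2dt\lesssim L^4.$$

*Proof.* We first replace $P$ by its tangent at $t$, and $\psi$ by $\psi_M$. For $0\le j<K$, let

$$t_j:=\frac jK,\qquad I_j:=\Big[\frac jK,\frac{j+1}K\Big),\qquad I_j^*:=\Big[\frac{j-1}K,\frac{j+2}K\Big)\cap[0,1).$$

Let $\delta_j$ be the oscillation of $a$ on $I_j^*$. Then $\delta_j\le3$ and $\sum_j\delta_j\le9$.

A pair $(N,k)$ contributes on $I_j$ only if $|k-Nt|<1$ for some $t\in I_j$. For such $t$,

$$|NP(k/N)-NP(t)-a(t)(k-Nt)|\le\delta_j.$$

Call a contributing pair *$j$-critical* if $NP(k/N)$ is within $2\delta_j$ of $\mathbb Z+\frac12$. For a noncritical pair, the tangent value lies on the same affine branch of $\psi$, at distance at least $\eta/2$ from the jumps. Proposition B.1 then gives

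$$\big|\psi(NP(k/N))-\psi_M\big(NP(t)+a(t)(k-Nt)\big)\big|\lesssim\delta_j+1/K.$$

For critical pairs the difference is $O(1)$. At most two values of $k$ contribute for each $t$ and $N$. The total squared error of the replacement is therefore

$$\lesssim1+\frac1K\sum_j\#\{j\text{-critical pairs}\}.\tag{3.7}$$

By (3.4), critical pairs require $\delta_j\ge\eta/2$. Divide these $j$ into $O(L)$ classes on which $\delta\le\delta_j<4\delta$ for a dyadic $\delta\le1$. Split each class into four subsequences by taking every fourth element. Between consecutive points $t_j<t_{j'}$ of a subsequence lies a whole interval $I_{j''}^*$ of the same class, so $a(t_{j'})-a(t_j)\ge\delta$. Lemma 3.1 thus applies to $(t_j,P(t_j),a(t_j))$ with $\tau=1/K$.

A $j$-critical pair satisfies $|k-Nt_j|\le3$, and for some $z\in\mathbb Z$,

$$\big|z+\tfrac12-NP(t_j)-a(t_j)(k-Nt_j)\big|\le5\delta_j\le20\delta.$$

It therefore determines a point of $\Gamma_j$ in a fixed box with bounded sides. By (3.1), there are $O(Z(\Gamma_j))$ such pairs. Lemma 3.1 bounds their total number by $O(KL^4)$, so (3.7) is $O(L^4)$.

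It remains to expand the tangent sum. The $1$-periodic function $s\mapsto\sum_k\chi(s-k)e(-ma(s-k))$ has Fourier coefficients $\hat\chi(ma+l)$. On every interval on which $a$ is constant, we obtain in the $L^2$-sense

$$\sum_k\psi_M\big(NP(t)+a(k-Nt)\big)\chi(Nt-k)=\sum_{0<|m|\le M}\gamma_m\sum_{l\in\mathbb Z}\hat\chi(ma+l)\,e(NY_{ml}(t)).$$

Cover $[0,1)$ by $O(K^2)$ such intervals of length at most $1/N$. By Parseval's identity and (3.6), the terms with $|l|>4M$ have squared $L^2$-norm $\lesssim L^2/(NM)$ on each of them. Summed over the intervals and over $N$, this is $\lesssim L^2K^2/M\lesssim1$. $\square$

### 3.3. Almost orthogonality of the control deviations

Let $c_N\in X^*$ satisfy $\sum_N\|c_N\|^p\le1$, and put $U^\chi:=\sum_Nc_NV_N^\chi$.

**Lemma 3.4.** *For $1/K\le h\le1$,*

$$\|U^{\chi_1}\|_{L^q(0,1)}\lesssim L^4,\qquad\|\Delta_hU^{\chi_0}\|_{L^q(0,1-h)}\lesssim L^4(Kh)^{1/q}.$$

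*Proof.* Put $\rho:=1/(Kh)\le1$. As $Y_{ml}'$ is monotone, $H_{ml}:=\{t\in[0,1):|Y_{ml}'(t)|\le\rho\}$ is an interval, possibly empty. Let $H_{ml}^\partial$ consist of its points within distance $h$ of one of its endpoints, so that $|H_{ml}^\partial|\le2h$. Define

$$w_{ml}:=\frac{\min\{1,|Y_{ml}'|/\rho\}}{1+|Y_{ml}'|}+\mathbf 1_{H_{ml}^\partial}.$$

*Step 1: the frequencies do not concentrate.* We claim that for every $y\in\mathbb R$,

$$\sum_{m,l}\frac1{|m|}\sum_{n\in\mathbb Z}\int_{\{|Y_{ml}+n-y|\le1/K\}}w_{ml}\,dt\lesssim hL^6.\tag{3.8}$$

Restrict to $Q/2<|m|\le Q$ and $R\le1+|Y_{ml}'(t)|<2R$ with dyadic $Q,R\ge1$. There are $O(L^2)$ pairs $(Q,R)$.

Consider the nonempty intervals $I_j:=\{t\in[0,1):j\le Qa(t)<j+1\}$, with left endpoints $t_j$. They have length at least $(2K)^{-2}$, so they fall into $O(L)$ classes with $\tau\le|I_j|<2\tau$ for a dyadic $\tau$. Split each class into two subsequences by taking every other element. Lemma 3.1 applies to $(t_j,P(t_j),a(t_j))$ along each subsequence, with $\delta=1/Q$. Summing over all classes,

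$$\sum_jZ(\Gamma_j^*)\lesssim QL^4.$$

If $(m,l,n)$ contributes on $I_j$, then $|Y_{ml}'|\le2R$ throughout $I_j$, and $|Y_{ml}(t_j)+n-y|\le1/K+4R\tau$. By (3.1), the number of these triples is

$$\lesssim\Big(R^2+\frac R{K\tau}\Big)Z(\Gamma_j^*).$$

For each triple, the restricted integral over $I_j$ is $\lesssim\min\{\tau/R,\,h/R^2\}$. To see this, note that $H_{ml}^\partial$ matters only if $R\le2$. Hence $w_{ml}\lesssim1/R$, which gives the first bound. The indicator contributes $O(h/R^2)$, and the other summand of $w_{ml}$ is at most $2|Y_{ml}'|/(\rho R^2)$. Since $Y_{ml}$ is convex or concave,

$$\int_{\{|Y_{ml}+n-y|\le1/K\}}|Y_{ml}'|\,dt\le4/K,$$

which gives the second bound.

As $1/K\le h$, the integrals over $I_j$ add up to $O(hZ(\Gamma_j^*))$. Each pair $(Q,R)$ thus contributes $O(hL^4)$, and (3.8) follows.

*Step 2: a large sieve estimate.* We follow Gallagher's argument [3]. Put

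$$S(y):=\sum_Nc_Ne(Ny),\qquad S^*(y):=\sup_{|y'-y|\le1/K}\big(\|S(y')\|+\|S'(y')\|/K\big).$$

By duality from Definition 2.2, the functions $S$, $S'/K$ and $S''/K^2$ have $L^q(0,1)$-norm $O(1)$. On an interval $I$ of length $4/K$, every $C^1$-function $F$ satisfies $\sup_I\|F\|^q\lesssim K\int_I(\|F\|^q+\|F'/K\|^q)$. Applied to $S$ and $S'/K$, this gives

$$\sum_{i=0}^{K-1}\ \sup_{|y-i/K|\le1/K}S^*(y)^q\lesssim K.$$

Let $\Xi:=\sum_{m,l}|m|^{-1}w_{ml}\,S^*(Y_{ml})$. Pointwise we have $\sum_{m,l}|m|^{-1}w_{ml}\lesssim L^2$. Hölder's inequality and (3.8) at the points $y=i/K$ yield

$$\int_0^1\Xi^q\lesssim L^{2q-2}\sum_{m,l}\frac1{|m|}\int_0^1w_{ml}\,S^*(Y_{ml})^q\lesssim L^{2q+4}Kh.$$

Since $q\ge2$, we obtain $\|\Xi\|_{L^q}\lesssim L^4(Kh)^{1/q}$.

*Step 3: pointwise bounds.* For $h=1/K$, (3.6) gives $\|U^{\chi_1}\|\lesssim\Xi$, which proves the first claim.

For the second, drop the indices $m,l$ and put $F:=\hat\chi_0(Y')S(Y)$. It suffices to show that

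$$\|F(t+h)-F(t)\|\lesssim\sum_{s\in\{t,t+h\}}w(s)S^*(Y(s)).\tag{3.9}$$

If $t$ and $t+h$ do not both lie in $H$, then each lies outside $H$ or in $H^\partial$. Hence $|\hat\chi_0(Y')|\lesssim w$ at both points, and (3.9) follows.

Otherwise let $s\in\{t,t+h\}$ be a point with the larger value $\mu\le\rho$ of $|Y'|$. By monotonicity, $|Y(t+h)-Y(t)|\le h\mu\le1/K$. As $\hat\chi_0$ is bounded and Lipschitz continuous, the left side of (3.9) is

$$\lesssim(Kh\mu+\mu)\,S^*(Y(s))\lesssim(\mu/\rho)\,S^*(Y(s)).$$

Since $w(s)\ge\mu/(2\rho)$, the proof is complete. $\square$

Extend $\Phi_N$ continuously to $\mathbb R$ so that it is affine on $[1,1+1/N]$ and vanishes outside $[0,1+1/N]$. Extend $\phi_N$ as its derivative.

**Proposition 3.5.** *For $1/K\le h\le1$, the function $W:=\sum_Nc_N\Phi_N$ satisfies*

$$\|W'\|_{L^q(\mathbb R)}\lesssim\kappa^{1/q}L^4,\qquad\|\Delta_hW\|_{L^q(\mathbb R)}\lesssim\kappa^{1/q}L^4K^{-1}(Kh)^{1/q}.$$

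*Proof.* On each monotone piece $J$, put $\tilde V_N^\chi:=\sigma V_N^\chi$, using the $\sigma$ and $P$ of that piece. Put $\tilde V_N^\chi:=0$ outside $[0,1)$. Let $r_N$ denote either $N\Phi_N-\tilde V_N^{\chi_0}$ or $\phi_N-\tilde V_N^{\chi_1}$. Then $|r_N|\lesssim L^2$, and we claim that

$$\sum_N\|r_N\|_{L^2(\mathbb R)}^2\lesssim\kappa L^4.$$

For each $N$, only $O(\kappa)$ closed cells in $[0,1+1/N]$ are not contained in a single piece. They contribute $O(\kappa L^4/N)$.

On any other cell, $\sum_kN\Phi_N(k/N)\chi(Nt-k)$ is the affine interpolant of $N\Phi_N$ if $\chi=\chi_0$, and the mean of $\phi_N$ if $\chi=\chi_1$. It differs from the respective function by at most the oscillation of $\alpha$ on the cell. These oscillations sum to at most $1$ on each piece, so they contribute $O(\kappa/N)$. The claim now follows from (3.5) and Lemma 3.3.

Consequently $\sum_N\|r_N\|_{L^q}^q\lesssim\kappa L^{2q}$, and Hölder's inequality gives $\|\sum_Nc_Nr_N\|_{L^q}\lesssim\kappa^{1/q}L^2$. Summing the $q$-th powers of the first estimate of Lemma 3.4 over the pieces proves the bound for $W'$.

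For the second bound, write $KW=\sum_Nc_N'\,N\Phi_N$ with the admissible coefficients $c_N':=Kc_N/N$. The remainders are handled as before, because $Kh\ge1$. The main term $\tilde U:=\sum_Nc_N'\tilde V_N^{\chi_0}$ satisfies $\|\tilde U\|\lesssim L^2K^{1/q}$ pointwise. The points $t$ for which $[t,t+h]$ contains an endpoint of a piece have measure at most $(\kappa+1)h$. They contribute $O(\kappa L^{2q}Kh)$ to $\int\|\Delta_h\tilde U\|^q$. By Lemma 3.4, the remaining points contribute $O(\kappa L^{4q}Kh)$. $\square$

For $G\in L^p_{\rm loc}(\mathbb R,X)$, let $\omega(G,h):=\sup_{0<s\le h}\|\Delta_sG\|_{L^p(\mathbb R)}$. Put $h_i:=2^i/K$ and $i_K:=\lceil\log_2K\rceil$.

**Proposition 3.6.** *Every $G\in L^p_{\rm loc}(\mathbb R,X)$ satisfies*

$$\Big(\sum_N\Big\|\int_{\mathbb R}G\phi_N\Big\|^q\Big)^{1/q}\lesssim\kappa^{1/q}L^4\sum_{i=0}^{i_K}(Kh_i)^{-1/p}\,\omega(G,h_i).\tag{3.10}$$

*In particular, (1.3) holds.*

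*Proof.* Choose the $c_N$ so that the left side equals $\int\langle W',G\rangle$. With $\mathcal M_hG(t):=h^{-1}\int_t^{t+h}G$, we have

$$G=(G-\mathcal M_{h_0}G)-\frac12\sum_{i<i_K}\mathcal M_{h_i}\Delta_{h_i}G+\mathcal M_{h_{i_K}}G.$$

The first term contributes at most $\|W'\|_{L^q}\,\omega(G,h_0)$. For the others we use

$$\int\langle W',\mathcal M_hF\rangle=\frac1h\int\langle W(t)-W(t-h),F(t)\rangle\,dt=-\frac1h\int\langle W,\Delta_hF\rangle.$$

The first equality and Proposition 3.5 bound the $i$-th summand by a constant times $\kappa^{1/q}L^4(Kh_i)^{-1/p}\omega(G,h_i)$. For the last term, use the second equality, $h_{i_K}\in[1,2)$, and the bound $\|W\|_{L^q}\lesssim K^{-1/p}$, which follows from $|\Phi_N|\le1/N$. This proves (3.10).

For (1.3), take $X=\mathbb R$ and $p=2$, extend $G$ by zero, and use $\omega(G,h)\le2\|G\|_{L^2}$. $\square$

### 3.4. Approximation error of the states

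*Proof of Theorem 2.3.* As in [5, 15], the variation of constants formula and Grönwall's inequality give

$$d_N\lesssim\sup_{t\le1}\|\nu_N(t)\|,\qquad\nu_N(t):=\int_0^tT(t-s)g(s)\phi_N(s)\,ds.\tag{3.11}$$

We control the supremum by a Rademacher–Menshov decomposition. Let $\mathcal D_i$ be the partition of $[0,1]$ into intervals of length $2^{-i}$, for $0\le i\le i_K$. For $I=[s_0,s_1]\in\mathcal D_i$, put $G_I(s):=T(s_1-s)g(s)$ on $I$.

If $\theta=0$, extend $G_I$ by zero and put $z_N:=\nu_N$. If $\theta>0$, extend $G_I$ by its two boundary values and put $z_N:=\nu_N-\Phi_Ng$. In both cases $z_N(0)=0$ and

$$z_N(s_1)-T(s_1-s_0)z_N(s_0)=\int_{\mathbb R}G_I\phi_N.$$

Given $t\in[0,1]$, let $t'\le t$ be the largest multiple of $2^{-i_K}$. Then

$$\|\nu_N(t)-T(t-t')z_N(t')\|\lesssim BK^{-1/q-\theta}.$$

For $\theta=0$ this is Hölder's inequality. For $\theta>0$ the left side is $O(B/K)$, and $1/q+\theta\le1$.

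The interval $[0,t']$ is a union of nonoverlapping intervals, at most one from each $\mathcal D_i$. Telescoping gives

$$d_N\lesssim BK^{-1/q-\theta}+\sum_{i=0}^{i_K}\Big(\sum_{I\in\mathcal D_i}\Big\|\int_{\mathbb R}G_I\phi_N\Big\|^q\Big)^{1/q}.\tag{3.12}$$

Let $h\ge1/K$. If $\theta=0$, then $(Kh)^{-1/p}\omega(G_I,h)\lesssim B_I:=\|g\|_{L^p(I)}$. If $\theta>0$, then $G_I$ is $\theta$-Hölder with constant $O(B)$. With $\mu:=\min\{h,|I|\}\ge1/(2K)$, we obtain

$$(Kh)^{-1/p}\omega(G_I,h)\lesssim B\Big(\frac{|I|+h}{Kh}\Big)^{1/p}\mu^\theta\lesssim B\Big(\frac{|I|}K\Big)^{1/p}\mu^{\theta-1/p}\lesssim B_I:=B|I|^{1/p}K^{-\theta}.$$

In both cases $(\sum_{I\in\mathcal D_i}B_I^q)^{1/q}\le BK^{-\theta}$, because $q\ge p$.

Take the $\ell^q$-norm over $N$ in (3.12) and apply (3.10) to each $G_I$. Each of the two sums over scales costs a factor $L$, so

$$\Big(\sum_Nd_N^{\,q}\Big)^{1/q}\lesssim B\kappa^{1/q}L^6K^{-\theta}.$$

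Division by $K^{1/q}$ gives (2.1). $\square$

## 4. Examples

### 4.1. The Weierstraß example

Manns and Kirches ([15], Sect. 4) consider the right translation semigroup on a bounded interval $\Omega$, with time horizon $[0,10]$, $\alpha\equiv1/2$, $f_2=0$ and $f_1(t)=w(t)\mathbf 1_\Omega$. We take the Weierstraß function of their Example 3.2,

$$w(t)=\sum_{i\ge0}(2/3)^i\sin(2^it),$$

which is Hölder continuous with exponent $\theta_0:=\log_2(3/2)>1/2$.

**Proposition 4.1.** *In this example, with errors measured in $L^1(\Omega)$ or $L^2(\Omega)$, the root mean square of $d_N$ over $K\le N<2K$ is $O(K^{-1}\log^6K)$. If $N_k$ is the integer nearest to $10\cdot2^k/\pi$, then $d_{N_k}\ge cN_k^{-\theta_0}$ for some $c>0$ and all large $k$.*

*Proof.* We have $\|T(h)\mathbf 1_\Omega-\mathbf 1_\Omega\|_{L^2}\le h^{1/2}$. After rescaling time, (H$_{1/2}$) therefore holds in $L^2(\Omega)$. Theorem 2.3 and the embedding $L^2(\Omega)\subset L^1(\Omega)$ give the first claim.

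Let $N=N_k$ and $\xi:=\pi N/10$, so that $|\xi-2^k|\le\pi/20$ and $\phi_N(t)=-\frac12\operatorname{sgn}\sin(\xi t)$. For $t\le t_0:=\min\{1,|\Omega|/2\}$, the state error equals $\int_0^tw\phi_N$ on the right half of $\Omega$. Fix a nonzero $\zeta\in C_c^\infty(0,t_0)$ with $\zeta\ge0$. Integration by parts gives $|\int\zeta w\phi_N|=O(d_N)$. Moreover,

$$-\int\zeta w\phi_N=\frac2\pi\sum_{i\ge0}\ \sum_{j\ge1\text{ odd}}\frac{(2/3)^i}j\int\zeta(t)\sin(2^it)\sin(j\xi t)\,dt.$$

Each integral is $O((1+|2^i-j\xi|)^{-2})$, so the terms with $j>2^k$ sum to $O(2^{-k})$. If $j\le2^k$ and $(i,j)\ne(k,1)$, then $|2^i-j\xi|\ge2^{k-2}$, and these terms also sum to $O(2^{-k})$. For $(i,j)=(k,1)$ the integral is $\frac12\int\zeta(t)\cos((\xi-2^k)t)\,dt+o(1)$, which is bounded away from zero. Hence $d_{N_k}\ge c(2/3)^k$ for large $k$. $\square$

### 4.2. Sharpness of the exponents and hypotheses

We now take $A=0$, $f_1=g$ and $f_2=0$, so that $d_N=\sup_t\|\int_0^tg\phi_N\|$.

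**Proposition 4.2.** *Let $\alpha\equiv1/2$.*

1. *Let $X=\ell^q$, which has Fourier type $p$, and let $0<\theta\le1/p$. There is a $g$ satisfying* (H$_\theta$) *with $d_N\ge\pi^{-1}N^{-(\theta+1-1/p)}$ for every $N$.*
2. *If $X$ has no Fourier type $p>1$, then for every $K$ there is a $g$ with $\|g\|_{L^\infty}=1$ and $d_N\ge1/4$ for all $N<2K$.*

*Proof.* For the first claim, put $g(t):=(n^{-\theta-1/q}\sin(\pi nt))_{n\ge1}$. Then $g(0)=0$ and

$$\|g(t)-g(s)\|^q\le\sum_nn^{-\theta q-1}\min\{2,\pi n|t-s|\}^q=O(|t-s|^{\theta q}).$$

As $\phi_N=-\frac12\operatorname{sgn}\sin(\pi Nt)$, the $N$-th coordinate of $\int_0^1g\phi_N$ is $-\pi^{-1}N^{-\theta-1/q}$.

For the second, let $I_1,\dots,I_n$ be the cells of the common refinement of all grids with $N<2K$. Put $g:=\xi_i$ on $I_i$, with the vectors of Proposition B.2. Then $\|\int_0^1g\phi_N\|\ge\frac12\int_0^1|\phi_N|=\frac14$. $\square$

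Thus the power of $K$ in (2.1) is optimal in the class of spaces of Fourier type $p$. This includes $\theta=0$, since the functions in the first claim are bounded and $\theta>0$ may be arbitrarily small. Moreover, a decaying mean bound that is uniform over bounded data exists if and only if $X$ has nontrivial Fourier type.

Finally, no amount of smoothness of $\alpha$ can replace piecewise monotonicity.

**Proposition 4.3.** *Let $X=\mathbb R$, $0\le\theta\le1/2$ and $\varepsilon_K\to0$. There are $\alpha\in C^\infty([0,1])$ with values in $[1/4,3/4]$ and a continuous $g$ satisfying* (H$_\theta$) *such that*

$$\min_{K\le N<2K}d_N\ge\varepsilon_KK^{-\theta}\quad\text{for infinitely many }K.$$

*Proof.* For $i\ge1$, let $J_i:=[2^{-i},2^{1-i}]$. Let $K_i\ge2^{i+3}$ be increasing dyadic numbers, to be chosen below, and put $F_i:=K_i/8$. Define $g(0):=0$ and

$$g(t):=2^{-i}K_i^{-\theta}\sin(2\pi F_it)\quad\text{on }J_i.$$

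This function vanishes at the endpoints of each $J_i$, is continuous, and satisfies (H$_\theta$).

Let $\zeta_i\ge0$ be smooth and positive exactly on the interior of $J_i$. Scale it so that $\zeta_i(t)\cos(2\pi F_it)$ has $C^i$-norm at most $1/(8K_i)$. Then $\gamma(t):=\sum_i\zeta_i(t)\cos(2\pi F_it)$ is smooth, and we put $\alpha:=\frac12+\gamma'$.

Let $K_i\le N<2K_i$ and $\Theta(t):=\int_0^t(\beta_N-\frac12)$. For $k/N\in J_i$ we have $|N\gamma(k/N)|\le1/4$. By (3.3), $\Theta(k/N)=0$ for even $k$. For odd $k$ we have $\Theta(k/N)=\pm1/(2N)$, with the plus sign exactly if $\gamma(k/N)\ge0$. For every odd $k$ with $[(k-1)/N,(k+1)/N]\subset J_i$, it follows that

$$\int_{(k-1)/N}^{(k+1)/N}\cos(2\pi F_it)\,\Theta(t)\,dt=\frac{\hat\chi_0(F_i/N)}{2N^2}\,\big|\cos(2\pi F_ik/N)\big|.$$

The phases for consecutive odd $k$ differ by an amount in $(\pi/4,\pi/2]$. Of two consecutive cosines, one therefore has modulus at least $\sin(\pi/8)$. The uncovered part of $J_i$ has length at most $4/N$, and $|\Theta|\le2/N$ there. Integration by parts gives absolute constants $c,C>0$ with

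$$\Big|\int_{J_i}\sin(2\pi F_it)\big(\beta_N-\tfrac12\big)\,dt\Big|=2\pi F_i\Big|\int_{J_i}\cos(2\pi F_it)\,\Theta\,dt\Big|\ge c2^{-i}-\frac C{K_i}.$$

Since $|\alpha-\frac12|\le1/K_i$ on $J_i$,

$$2d_N\ge\Big|\int_{J_i}g\phi_N\Big|\ge2^{-i}K_i^{-\theta}\Big(c2^{-i}-\frac{C+1}{K_i}\Big).$$

It remains to choose each $K_i$ so large that the right side is at least $2\varepsilon_{K_i}K_i^{-\theta}$. $\square$

## 5. Conclusion

For two modes, a piecewise monotone relaxed control, and $L^p$-data in a space of Fourier type $p>1$, the loss of a priori estimates noted in [15] is confined to a sparse set of grids. The integrality gap alone cannot detect this, because it says nothing about how the deviations on different grids are related. In practice, it suffices to draw $N$ uniformly from $[K,2K)$ and run the usual algorithm: the right side of (2.1) then bounds the expected error.

We have not optimized the powers of the logarithm. We also make no claim for Sum-Up-Rounding with three or more mutually exclusive modes, where formula (3.3) is not available.

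## Appendix A. Results from the geometry of numbers

**Proposition A.1.** *Every lattice $\Gamma\subset\mathbb R^3$ with dual lattice $\Gamma^*$ satisfies*

$$Z(\Gamma)\lesssim1+\frac1{\lambda_1(\Gamma)}+\frac1{\det\Gamma}\Big(1+\frac1{\lambda_1(\Gamma^*)}\Big).$$

*Proof.* Let $\lambda_1\le\lambda_2\le\lambda_3$ be the successive minima of $\Gamma$ for the maximum norm. By [7], $Z(\Gamma)\le4\prod_i(1+2/\lambda_i)$. Minkowski's second theorem ([2], Chap. VIII) gives $\lambda_1\lambda_2\lambda_3\ge\det\Gamma/6$. The cross product of independent vectors attaining $\lambda_1$ and $\lambda_2$ is a nonzero element of $(\det\Gamma)\Gamma^*$, so $2\lambda_1\lambda_2\ge\lambda_1(\Gamma^*)\det\Gamma$. Expanding the product proves the claim. $\square$

## Appendix B. Results on Fourier series

**Proposition B.1.** *The Fourier coefficients of $\psi$ satisfy $\gamma_0=0$ and $|\gamma_m|=1/(2\pi|m|)$ for $m\neq0$. Its partial sums satisfy*

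$$|\psi(s)-\psi_M(s)|\lesssim\min\Big\{1,\frac1{M\operatorname{dist}(s,\mathbb Z+\frac12)}\Big\}.$$

This classical estimate follows from the uniform boundedness of the partial sums and from summation by parts in the tail.

**Proposition B.2** (Bourgain [1], Pisier [16]). *If $X$ has no Fourier type $p>1$, then for every $n$ there are unit vectors $\xi_1,\dots,\xi_n\in X$ with $\|\sum_is_i\xi_i\|\ge\frac12\sum_i|s_i|$ for all $s\in\mathbb R^n$.*
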